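# Assume/Guarantee Contracts for Cascades of Linear Systems: When Modular Verification Needs Log-Star Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contract theory aims to verify a large system one component at a time, using contracts whose complexity does not depend on the size of the system. We ask whether this is possible for cascades of $N$ identical, exponentially stable, single-input single-output, discrete-time linear systems that have unit static gain and start at rest. The specification bounds the peak of every signal, and each assumption must follow from the preceding contract alone. The depth of a contract is the number of past input samples that its assumption refers to. For strictly string stable components, we prove that any bound above the worst case over all lengths is verified by linear contracts of depth $2\log^*N+O(1)$, where $\log^*$ is the inverse of the tower function. If the transfer function, written in the delay variable, satisfies $|G(z)|>G(|z|)$ somewhere in its disc of convergence, then depth $\frac14\log^*N-O(1)$ is necessary, even for nonconvex and time-varying contracts. Under the strict reverse inequality and nondegeneracy conditions on a rational $G$, one linear contract serves all $N$. We exhibit a car-following law that requires depth $\Theta(\log^*N)$.

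## 1. Introduction

Vehicle platoons and similar systems consist of many components connected in series. Their safety depends on the peak values of the signals passed down the chain. An attractive way to verify them is to give each component an assume/guarantee contract, and to check that its guarantee implies the assumption of the next component (Benveniste et al., 2018). Ideally, one contract would cover chains of every length.

Sharf et al. (2020) developed such a theory for discrete-time dynamical systems. Their contracts refer to inputs and outputs but not to states, and can be composed in cascade. For contracts given by linear inequalities on consecutive samples, they verify satisfaction and refinement by linear programming. Later work treats perturbed systems, longer windows and general networks (Sharf et al., 2021, 2022), and there are methods that search a parametrized family of contracts (Ghasemi et al., 2020). These works do not determine whether a safe cascade has contracts that prove its safety, or how much memory these contracts need.

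The property to be verified is peak string stability (Swaroop and Hedrick, 1996; Besselink and Johansson, 2017). The usual componentwise test asks for a nonnegative impulse response; see Darbha et al. (2018). This is far from necessary. By a theorem of Thomée (1965), a strict frequency-domain condition already bounds the peak gain uniformly in the length; see also Diaconis and Saloff-Coste (2014). That argument analyses the cascade as a whole, however, and provides no contracts.

In this paper, we consider $N$ identical stable scalar linear components with unit static gain, started at rest, and proofs in which each assumption follows from the preceding contract alone. We obtain three results.

1. For strictly string stable components, linear contracts lose arbitrarily little. They prove every bound above the worst case over all lengths, using $2\log^*N+O(1)$ past samples (Theorem 1).
2. If $|G(z)|>G(|z|)$ somewhere in the disc of convergence, then $\frac14\log^*N-O(1)$ past samples are necessary, whatever the form of the constraints (Theorem 2). This applies whenever the slowest modes oscillate. A cascade can therefore be safe at every length while all contracts of a fixed depth give bounds that grow exponentially in $N$.
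3. If $G$ is rational and nondegenerate and satisfies the strict reverse inequality, a single linear contract suffices (Theorem 3).

The first two results are the main contribution. The closest earlier work known to us concerns positivity of polynomials. The inequality $|f(z)|<f(|z|)$ arises in the study by De Angelis (1994) of polynomials that are spectral radii of nonnegative polynomial matrices. It also governs which polynomials have nonnegative powers (De Angelis, 2003; Bergweiler and Eremenko, 2015; Michelen and Sahasrabudhe, 2020), and Theorem 3 is deduced from one of these results. They concern exact positivity, whereas Theorems 1 and 2 measure how closely invariance can be approached with a given memory. Theorem 2 also differs from impossibility results for string stability, such as Farnam and Sarlette (2018), because it limits the proofs of a property that may well be true.

Section 2 defines modular proofs and their depth. Section 3 proves the three theorems, and Section 4 applies them to a platoon.

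**Notation.** Let $\mathcal S$ be the set of signals $d:\mathbb Z\to\mathbb R$ that vanish at negative times, and $\mathcal U=\{d\in\mathcal S:\|d\|_\infty\le1\}$. The variable $z$ denotes the unit *delay*. A series $f=\sum_jf_jz^j$ acts by $(fd)(k)=\sum_jf_jd(k-j)$, and we write $[z^j]f=f_j$ and $\|f\|_1=\sum_j|f_j|$. We set $B=(1+z)/2$ and $\Delta=1-z$. The real polynomials of degree at most $L$ form the space $\mathcal P_L$, and for compact $P\subset\mathcal P_L$,
$$\|d\|_P=\max_{p\in P}\|pd\|_\infty,\qquad |P|=\max_{p\in P}\|p\|_1 .$$
Inequalities between sequences hold pointwise. Finally, $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$, and $\log^*x=\min\{j:\operatorname{tow}(j)\ge x\}$.

## 2. Assume/Guarantee Contracts for Cascades

This section describes the systems, the contracts and the proof rule. Contracts and satisfaction are those of Sharf et al. (2020), and the term "depth" comes from Sharf et al. (2022).

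**Definition 1.** A *component* is a real power series $G(z)=\sum_{j\ge0}g_jz^j$ with radius of convergence $R>1$ and $G(1)=1$. It maps $d\in\mathcal S$ to $y=Gd$. It is *strictly string stable* if, for some $\sigma>0$,
$$|G(e^{i\omega})|\le e^{-\sigma\omega^2},\qquad|\omega|\le\pi. \tag{1}$$

Every asymptotically stable scalar state-space system with unit static gain and zero initial state is a component. Unit static gain means that constant inputs are tracked, as when a vehicle matches the speed of its predecessor. The largest peak produced by inputs in $\mathcal U$, over all lengths, is
$$\gamma_*=\sup_{n\ge1}\|G^n\|_1\ \ge1 .$$

**Definition 2.** A *contract* is a pair $\mathcal C=(\mathcal D,\Omega)$ with assumption $\mathcal D\subseteq\mathcal S$ and guarantee $\Omega\subseteq\mathcal S\times\mathcal S$. We write $G\vDash\mathcal C$ if $(d,Gd)\in\Omega$ for all $d\in\mathcal D$. The assumption, and the contract, have *depth* at most $L$ if
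$$\mathcal D=\{d\in\mathcal S:(d(k-L),\dots,d(k))\in W_k\ \text{ for all }k\ge0\}$$
for some sets $W_k\subseteq\mathbb R^{L+1}$. The contract is *linear* if both $\mathcal D$ and $\Omega$ are given by finitely many time-independent linear inequalities on such windows.

The sets $W_k$ are arbitrary. They need not be convex, closed or equal to each other.

**Definition 3.** A *modular proof* of the bound $\gamma$ for $N$ components is a sequence of contracts $\mathcal C_n=(\mathcal D_{n-1},\Omega_n)$, $n=1,\dots,N$, such that:

- $\mathcal U\subseteq\mathcal D_0$;
- $G\vDash\mathcal C_n$ for every $n$;
- if $d\in\mathcal D_{n-1}$ and $(d,y)\in\Omega_n$, then $\|y\|_\infty\le\gamma$ and, for $n<N$, $y\in\mathcal D_n$.

Its depth is the largest depth of its contracts. The least depth of such a proof is denoted by $L(N,\gamma)$.

The last condition ensures that cascaded composition adds no assumption on the external input. After intersecting $\mathcal D_1,\dots,\mathcal D_{N-1}$ with $\gamma\mathcal U$ and setting $\mathcal D_N=\gamma\mathcal U$, a modular proof gives sets of no greater depth with
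$$\mathcal U\subseteq\mathcal D_0,\qquad G\mathcal D_{n-1}\subseteq\mathcal D_n\subseteq\gamma\,\mathcal U,\qquad n=1,\dots,N. \tag{2}$$
Conversely, sets satisfying (2) give a modular proof with $\Omega_n=\mathcal S\times\mathcal D_n$.

**Example 1.** The sets $\mathcal D_n=\|G\|_1^n\,\mathcal U$ have depth zero and prove the bound $\|G\|_1^N$. This equals one if the impulse response is nonnegative, and grows exponentially otherwise.

**Remark 1.** Each obligation in Definition 3 involves at most two adjacent contracts. Deriving an assumption from all upstream guarantees together, as in Sharf et al. (2022), is a different proof rule, to which our lower bound does not apply.

## 3. The Depth of Modular Proofs

We first bound $L(N,\gamma)$ from above, then from below, and then give conditions under which it stays bounded.

### 3.1 Constructing Linear Contracts

**Theorem 1.** *Let $G$ be a strictly string stable component. Then $\gamma_*<\infty$, and for every $\gamma>\gamma_*$ there are a constant $C$ and an infinite sequence of linear contracts with the following property. For every $N$, the first $N$ contracts form a modular proof of the bound $\gamma$ with depth at most $2\log^*N+C$.*

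We construct a cone of signals that is almost invariant, and show that two more samples reduce its error from $\zeta$ to $\exp(-\zeta^{-1/2})$. The starting point is a standard saddle-point estimate, which includes the case of Thomée's theorem that we need.

**Lemma 1.** *Let $G$ satisfy (1), and fix $R'\in(1,R)$. There are $c\in(0,1]$ and $m_0$ such that every real power series $F$ with $F(1)=1$ that is analytic and uniformly close enough to $G$ on $|z|\le R'$ satisfies*
$$[z^j]F^m\ge-e^{-c(m+j)},\qquad m\ge m_0,\ j\ge0. \tag{3}$$
*Moreover, $\gamma_*<\infty$, and $\sup_m\|F^m\|_1\to\gamma_*$ as $F\to G$.*

*Proof.* Let $\psi(t)=\log F(e^t)$. For $F=G$, (1) gives $\psi''(0)\ge2\sigma$. Use Taylor's formula for small $\omega$ and continuity for the remaining $\omega$. This gives $\tau,\sigma'>0$ such that, for all $F$ near $G$, $|t|\le\tau$ and $|\omega|\le\pi$,
$$\psi''(t)\ge\sigma',\qquad|F(e^{t+i\omega})|\le F(e^t)e^{-\sigma'\omega^2}.$$
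The first three derivatives of $\psi$ are uniformly bounded near $[-\tau,\tau]$. By Cauchy's formula,
$$[z^j]F^m=\frac{e^{m\psi(t)-jt}}{2\pi}\int_{-\pi}^{\pi}\Big(\frac{F(e^{t+i\omega})}{F(e^t)}\Big)^me^{-ij\omega}\,d\omega .$$

Suppose that $j/m=\psi'(t)$ for some $|t|\le\tau$, and substitute $\omega=x/\sqrt m$. By dominated convergence, $\sqrt m$ times the integral equals $\sqrt{2\pi/\psi''(t)}+o(1)$, uniformly in $F$ and $t$. The coefficient is thus positive for large $m$.

Otherwise take $t=\tau$ if $j/m>\psi'(\tau)$, and $t=-\tau$ if $j/m<\psi'(-\tau)$. Since $\psi(t)\le t\psi'(t)-\sigma'\tau^2/2$, the coefficient has modulus at most $\exp(-m\sigma'\tau^2/2-\tau|j-m\psi'(t)|)$. This proves (3).

The coefficients of $F^m$ sum to one, so (3) gives $\|F^m\|_1\le1+O(e^{-cm})$ uniformly in $F$. The last two claims follow. $\square$

**Definition 4.** Let $F(1)=1$, $\kappa\ge1$ and $\zeta>0$. A *$(\kappa,\zeta)$-family for $F$* is a compact set $Q$ of polynomials with the following properties.

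- $1\in Q$, and every $q\in Q$ has $q(1)=1$, $\deg q\le\kappa$ and $\|q\|_1\le\kappa$.
- If a bounded $u:\mathbb Z\to\mathbb R$ satisfies $qu\ge0$ for all $q\in Q$, then
$$(qFu)(k)\ge-\zeta\sum_{j\ge0}e^{-j/\kappa}u(k-j),\qquad q\in Q,\ k\in\mathbb Z. \tag{4}$$

If $\|d\|_Q\le1$, then (4) applies to $u=1\pm d$, which takes values in $[0,2]$. Hence
$$\|Fd\|_Q\le(1+4\kappa\zeta)\|d\|_Q \tag{5}$$
for all bounded $d$.

**Lemma 2.** *Let $F$ be as in Lemma 1. For all large $m$ there is an $(m^2,3e^{-cm})$-family $Q$ for $F$ with $|Q|\le\sup_i\|F^i\|_1$.*

*Proof.* For $0\le i<m$, obtain $q_i$ from $F^i$ by replacing $z^j$ with $1$ whenever $j>m^2$. Let $Q=\{q_0,\dots,q_{m-1}\}$. Then $q_0=1$, $q_i(1)=1$ and $\|q_i\|_1\le\|F^i\|_1$.

Let $e_i=q_i-F^i$. By Cauchy's estimate, $\sum_j|[z^j]e_i|(R')^{j/2}\le C^m(R')^{-m^2/2}$ for a constant $C$, and likewise for $Fe_i$. For large $m$, the $j$-th coefficients of both series therefore have modulus at most $e^{-cm-j/m^2}$. We have
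$$Fq_i=q_{i+1}+Fe_i-e_{i+1}\quad(i<m-1),\qquad Fq_{m-1}=F^m+Fe_{m-1}.$$
Together with (3) and $u=q_0u\ge0$, these identities give (4). $\square$

The next lemma is the central step. Its constraints bound the increments of a signal by a slightly concave function of its value, an idea borrowed from gradient estimates for the heat equation (Hamilton, 1993). Averaging then creates slack. The slack absorbs the previous error unless the signal is exponentially close to a corner of the cone.

**Lemma 3.** *Let $Q$ be a $(\kappa,\zeta)$-family for $F$, where $\kappa\ge10^4$ and $\zeta\le\kappa^{-40}$, and let $1/\kappa\le\theta\le1$. There is a compact $H\subset\mathcal P_2$, with $|H|\le\kappa^8$ and $h(1)=1$ on $H$, such that $HQ=\{hq:h\in H,q\in Q\}$ is a $(\kappa^9,\exp(-\zeta^{-1/2}))$-family for $F^+=(1-\theta)F+\theta B$.*

*Proof.* Set
$$\eta=\kappa^{-3},\qquad\beta=\zeta^{1/2},\qquad a_\pm=\tfrac12(1\pm\kappa^4\Delta),\qquad\phi(x)=\eta(2x-x^{1+\beta}).$$
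On $[0,1]$, the function $\phi$ is concave and $\eta x\le\phi(x)\le2\eta x$. Its tangent at $s\in[0,1]$ is $t_s(x)=\phi'(s)x+\eta\beta s^{1+\beta}$. Consider the polynomials
$$p=\phi'(s)\,a+\eta\beta s^{1+\beta}\pm\Delta a,\qquad a\in\{a_+,a_-\},\ s\in[0,1]. \tag{6}$$
They satisfy $p(1)=t_s(1/2)\ge\eta/2$ and $\|p\|_1\le3\kappa^4$. Let $H$ consist of $1$ and all $p/p(1)$. Then $|H|\le\kappa^8$, and only (4) remains to be checked. The polynomial $1$ is the average of the four members of $H$ with $s=0$, so it suffices to treat those arising from (6).

*Step 1: slow variation.* Suppose that $hu\ge0$ for all $h\in H$. Taking $s=0$ shows that $v=au$ satisfies $|\Delta v|\le2\eta v$ for both choices of $a$. In particular $a_\pm u\ge0$, so $|\Delta u|\le\kappa^{-4}u$. Thus $u$ is either identically zero, which is a trivial case, or everywhere positive.

Fix $p$ as in (6), and put
$$v=au,\qquad w=pu\ge0,\qquad x_k=v(k)/u(k)\in[0,1],\qquad M_k=\max(x_k,s).$$
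In one time step, $u$ changes by a factor within $e^{\pm\eta}$, while $v$, $x_k$ and $M_k$ change by factors within $e^{\pm3\eta}$. Since $w(k)=u(k)t_s(x_k)\pm\Delta v(k)$, we have
$$w(k)\le5\eta M_ku(k). \tag{7}$$

*Step 2: slack from averaging.* We claim that
$$(Bw)(k)\ge\tfrac1{2000}\,\eta^3\beta M_k^{1+\beta}u(k). \tag{8}$$
We may assume $M_k>0$. Between $x_k$ and $s$ we have $-\phi''\ge\eta\beta M_k^{\beta-1}$. Therefore
$$w(k)\ge\tfrac12\eta\beta M_k^{\beta-1}(x_k-s)^2u(k)+\big[u(k)\phi(x_k)-|\Delta v(k)|\big]. \tag{9}$$
The bracket is nonnegative, by the constraints (6) with $x_k$ in place of $s$.

If $|x_k-s|$ or $|x_{k-1}-s|$ is at least $\eta M_k/16$, the first term of (9) at time $k$ or $k-1$ gives (8). Otherwise $x_k\ge M_k/2$ and $|x_k-x_{k-1}|\le\eta x_k/4$. Then
$$|\Delta v(k)|=|x_k\Delta u(k)+u(k-1)(x_k-x_{k-1})|\le\tfrac12\eta x_ku(k).$$
The bracket in (9) is then at least $\eta M_ku(k)/4$, which again gives (8).

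*Step 3: absorbing the error.* Now let $u$ be bounded, with $hqu\ge0$ for all $h\in H$ and $q\in Q$. As $1\in Q$, Steps 1 and 2 apply both to $u$ and to each $qu$. Since $q(1)=1$, slow variation gives
$$|qv-v|\le\kappa(e^{3\eta\kappa}-1)v\le\tfrac4\kappa v,\qquad|qu-u|\le\tfrac4\kappa u .$$
Replacing $u$ by $qu$ thus multiplies $u(k)$ and $M_k$ by factors of at least $0.9$. Applying (8) to $qu$ yields
$$(qBw)(k)\ge\kappa^{-10}\beta M_k^{1+\beta}u(k).$$
Also $qw\ge0$ for all $q\in Q$, so (4) applies to $w$. With (7) it gives
$$(qFw)(k)\ge-5\eta\zeta M_ku(k)\sum_{j\ge0}e^{-j/\kappa+4\eta j}\ge-\zeta M_ku(k).$$
Combining the two estimates and using $\zeta=\beta^2$,
$$(pqF^+u)(k)\ge\beta M_k\big(\kappa^{-11}M_k^\beta-\beta\big)u(k).$$
If $M_k\ge e^{-1/\beta}$, the right side is nonnegative because $\beta\le\kappa^{-20}$. Otherwise it is at least $-\zeta e^{-1/\beta}u(k)$. Dividing by $p(1)\ge\zeta$ gives $hqF^+u\ge-e^{-1/\beta}u$, which implies (4) for $HQ$. $\square$

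The constraints $HQ$ are stronger than $Q$, so the contracts must also show that the signals come to satisfy them. We use a discrete form of Bernstein's gradient estimate. For $t\ge1$, define
$$\|d\|_{Q,t}=\sup_{q\in Q,\;k}\Big((Bqd)(k)^2+t\,(\tfrac12\Delta qd)(k)^2\Big)^{1/2}=\max_\varphi\big\|(\cos\varphi\,B+\tfrac12\sqrt t\sin\varphi\,\Delta)d\big\|_Q .$$

**Lemma 4.** *Let $G=(1-\theta)F+\theta B$ with $0\le\theta\le1$, and suppose that $\|Fd\|_Q\le\lambda\|d\|_Q$ for all bounded $d$, where $\lambda\ge1$. Then*
$$\|d\|_{Q,1}\le\|d\|_Q,\qquad\|Gd\|_Q\le\lambda\|d\|_Q,\qquad\|Gd\|_{Q,t+\theta/2}\le\lambda\|d\|_{Q,t}.$$

*Proof.* Every sequence $x$ satisfies $(Bx)^2+(\frac12\Delta x)^2=B(x^2)$, which gives the first inequality. The second holds because $\|B\|_1=1$.

For the third, let $x=Bqd$ and $y=\frac12\Delta qd$. Then $\frac12\Delta x=By$ and $(By)^2\le B(y^2)$, so
$$(Bx)^2+(t+1)(By)^2\le B(x^2+ty^2).$$
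Thus $\|Bd\|_{Q,t+1}\le\|d\|_{Q,t}$. The second formula for the norm gives $\|Fd\|_{Q,t}\le\lambda\|d\|_{Q,t}$. Finally, the support function of the ellipse $E_t=\{x^2+ty^2\le1\}$ is concave in $1/t$. Hence $(1-\theta)E_t+\theta E_{t+1}\subseteq E_{t'}$, where
$$t'=\Big(\frac{1-\theta}{t}+\frac{\theta}{t+1}\Big)^{-1}=t+\frac{\theta t}{t+1-\theta}\ge t+\frac\theta2.\qquad\square$$

*Proof of Theorem 1.* Lemma 1 shows that $\gamma_*<\infty$. Fix $\gamma'\in(\gamma_*,\gamma)$, and let
$$\theta_j=2^{-j}\theta_0,\qquad F_j=\frac{G-\theta_jB}{1-\theta_j}.$$
Choose $\theta_0>0$ so small that Lemma 1 applies to $F_0$ and $\sup_i\|F_0^i\|_1\le\gamma'$. Each $F_{j+1}$ is a convex combination of $F_j$ and $B$ in which $B$ has weight at least $\theta_{j+1}$.

By Lemma 2, there is a $(\kappa_0,\zeta_0)$-family $Q_0$ for $F_0$ with $|Q_0|\le\gamma'$. Taking $m$ large ensures that
$$\kappa_0\ge\max(10^4,2/\theta_0),\qquad\zeta_0\le\kappa_0^{-40},\qquad\gamma'e^{4/\kappa_0}<\gamma .$$
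Define $\kappa_{j+1}=\kappa_j^9$ and $\zeta_{j+1}=\exp(-\zeta_j^{-1/2})$. The inequalities $\zeta_j\le\kappa_j^{-40}$ and $\theta_{j+1}\ge1/\kappa_j$ then hold for all $j$. Lemma 3 therefore gives $(\kappa_j,\zeta_j)$-families $Q_j$ for $F_j$, of degree at most $\kappa_0+2j$, with $Q_{j+1}=H_jQ_j$.

Divide the indices $n=0,1,\dots$ into consecutive blocks of lengths $n_j=\lceil\zeta_j^{-1/2}\rceil$. If $n$ has position $i\in\{0,\dots,n_j-1\}$ in block $j$, let
$$\nu_n(d)=\max\big(\|d\|_{Q_j},\ \|d\|_{Q_j,\,1+i\theta_j/2}\big).$$
For $i=0$ this equals $\|d\|_{Q_j}$. Within block $j$, (5) and Lemma 4 give $\nu_{n+1}(Gd)\le(1+4\kappa_j\zeta_j)\nu_n(d)$.

The last step of the block reaches $t=1+n_j\theta_j/2\ge\kappa_j^{19}$. Each $h\in H_j$ has the form $1+\tilde h\Delta$ with $\|\tilde h\|_1\le2\kappa_j^8$, so
$$\|y\|_{Q_{j+1}}\le\|y\|_{Q_j}+4\kappa_j^8t^{-1/2}\|y\|_{Q_j,t}.$$
Entering the next block thus costs a further factor of at most $1+1/\kappa_j$. Since $4\kappa_j\zeta_jn_j\le1/\kappa_j$, there are $\lambda_n\ge1$ with
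$$\nu_{n+1}(Gd)\le\lambda_n\nu_n(d),\qquad\prod_n\lambda_n\le e^{4/\kappa_0}<\gamma/\gamma'.$$

Each $\nu_n$ equals $\|\cdot\|_P$ for a compact set $P$ containing $1$. Replace $P$ by a finite $\varepsilon_n$-net containing $1$. This decreases $\nu_n$ by a factor of at most $1+\varepsilon_n$. If $\sum_n\varepsilon_n$ is small, we retain $\nu_{n+1}(Gd)\le\lambda_n\nu_n(d)$ with slightly larger $\lambda_n$ whose product is still below $\gamma/\gamma'$. Since $\nu_0(d)\le\gamma'\|d\|_\infty$ and $\|d\|_\infty\le\nu_n(d)$, the sets
$$\mathcal D_n=\{d\in\mathcal S:\nu_n(d)\le\gamma'\lambda_0\cdots\lambda_{n-1}\}$$
satisfy (2) and define linear contracts.

The numbers $y_j=\zeta_j^{-1/2}/4$ satisfy $y_0\ge1$ and $y_{j+1}\ge e^{y_j}$, so $n_j\ge\operatorname{tow}(j)$. An index $n\le N$ therefore lies in a block $j\le\log^*N+1$, and $\mathcal D_n$ has depth at most $\kappa_0+2j+1$. $\blacksquare$

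### 3.2 Ruling Out Bounded Depth

We now show that this growth cannot be avoided. String stability is not assumed here.

**Theorem 2.** *Let $G$ be a component such that*
$$|G(z_0)|>G(|z_0|)\quad\text{for some }z_0\in\mathbb C\text{ with }|z_0|<R. \tag{10}$$
*There is an integer $L_0$ such that every modular proof of depth $L$ of a bound $\gamma$ for $N$ components satisfies*
$$\gamma\ge\Big(1+\frac1{\operatorname{tow}(4L+L_0)}\Big)^N .$$

**Remark 2.** Condition (10) holds if $G$ vanishes somewhere on $(0,R)$. It also holds if $G$ is rational, $R<\infty$ and the point $R$ is not a pole, that is, if all the slowest modes oscillate. In that case $|G(z)|$ is unbounded on the disc while $G(|z|)$ is bounded.

We may assume that $z_0$ is not real and that $r_0=|z_0|$ satisfies
$$|G(z_0)|>|G(r_0)|. \tag{11}$$
Indeed, if $G$ has a zero $r_0\in(0,R)$, take a nonreal point on that circle where $G\ne0$. Otherwise $G>0$ on $(0,R)$, and a small perturbation of $z_0$ suffices. Let $J$ be the closed interval with endpoints $1$ and $r_0$. In this subsection, $C$ and $c$ denote positive constants that depend only on $G$ and $z_0$.

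The proof turns a modular proof into an almost invariant set of polynomials. It then finds a subset with an approximate common zero, and divides by that zero to lower the degree.

**Definition 5.** The *defect* of a compact set $P\subset\mathcal P_L$ with $|P|>0$ is the least $\delta\ge0$ such that
$$\|Gd\|_P\le\|d\|_P+\delta|P|\qquad\text{for all }d:\mathbb Z\to[-1,1].$$
The infimum of the defects of all such sets is denoted by $\delta_L$.

By (10), $G$ has a negative coefficient, so $\delta_0=\|G\|_1-1>0$. Clearly $\delta_L\le\delta_0$.

**Lemma 5.** *Let $T\ge1$ and $b\ge0$. If $\|Gv\|_P\le\|v\|_P+b$ for all $v:\mathbb Z\to[-1,1]$ supported in $[-T,T]$, then $P$ has defect at most $b/|P|+C(L+1)/T$.*

*Proof.* Let $\chi(k)=\max(0,1-|k|/T)$, $\|d\|_\infty\le1$ and $v(k)=\chi(k)d(k)$. For any series $f$,
$$|(fv)(k)-\chi(k)(fd)(k)|\le T^{-1}\textstyle\sum_j|jf_j| .$$
Apply this to $f=p$ and $f=pG$ for $p\in P$. It follows that $|(pGd)(0)|\le\|d\|_P+b+C(L+1)|P|/T$. Shifting $d$ proves the claim. $\square$

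The next lemma shows, in particular, that nonconvex and time-varying assumptions offer no advantage in our estimate.

**Lemma 6.** *A modular proof of depth $L$ satisfies $\gamma^{1/N}\ge1+\delta_L$.*

*Proof.* For $\mathcal E\subseteq\mathcal S$, let $[\mathcal E]$ consist of the signals that agree, on each window $[k-L,k]$, with some member of $\mathcal E$. This is the smallest set of depth at most $L$ containing $\mathcal E$. Define $\mathcal E_0=\mathcal U$ and $\mathcal E_n=[G\mathcal E_{n-1}]$. By (2),
$$G^n\mathcal U\subseteq\mathcal E_n\subseteq\mathcal D_n .$$
By induction, $\mathcal E_n$ is convex and symmetric, and $z\mathcal E_n\subseteq\mathcal E_n$. Its set of windows at time $k$ therefore increases with $k$, and the union $V_n$ of these sets is convex and symmetric.

The polar of $V_n$ is
$$P_n=\{p\in\mathcal P_L:\|pe\|_\infty\le1\text{ for all }e\in\mathcal E_n\}.$$
It is compact, since $\|pG^n\|_1\le1$ on it. Thus $0$ is interior to $V_n$. If $d$ is finitely supported and $\|d\|_{P_n}<1$, all windows of $d$ lie in $V_n$. A sufficiently delayed copy of $d$ then lies in $\mathcal E_n$, so $\|Gd\|_{P_{n+1}}\le1$. Hence $\|Gd\|_{P_{n+1}}\le\|d\|_{P_n}$ for all finitely supported $d$.

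Let $\rho=\gamma^{1/N}\ge1$ and $P=\bigcup_{0\le n<N}\rho^nP_n$. We have $\|y\|_{P_0}=\|y\|_\infty\le\rho^N\|y\|_{P_N}$. Combined with the previous inequalities, this gives $\|Gd\|_P\le\rho\|d\|_P$ for finitely supported $d$. By Lemma 5 with $b=(\rho-1)|P|$ and $T\to\infty$, the defect of $P$ is at most $\rho-1$. $\square$

**Lemma 7.** *Let $L\ge1$, $\delta>0$ and $\lambda\in J\cup\{z_0\}$. If $P\subset\mathcal P_L$ has defect at most $\delta$, and $|p(\lambda)|\le\delta|P|$ for all $p\in P$, then $\delta_{L-1}\le CL\sqrt\delta$.*

*Proof.* Normalize $|P|=1$. As $\delta_{L-1}\le\delta_0$, we may assume that $\delta$ is small. Let $a$ be the minimal real polynomial of $\lambda$. Division with remainder gives $p=a\tilde p+e$ with $\|e\|_1\le C\delta$. The quotients form a compact set $\tilde P\subset\mathcal P_{L-1}$ with $|\tilde P|\ge c$.

The operator $z-\lambda$ has a fundamental solution bounded by one. It is $-\sum_{j\ge0}\lambda^{-j-1}z^j$ if $|\lambda|\ge1$, and $\sum_{j\ge0}\lambda^jz^{-j-1}$ otherwise. For $\lambda=z_0$, its imaginary part divided by $\operatorname{Im}z_0$ is a fundamental solution for $a$. Every $v$ as in Lemma 5 can therefore be written as $v=ad$ with $\|d\|_\infty\le CT$. Then
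$$\|Gv\|_{\tilde P}\le\|Gd\|_P+C\delta T\le\|d\|_P+C\delta T\le\|v\|_{\tilde P}+C\delta T,$$
where $C$ increases from one bound to the next. Apply Lemma 5 with $T=\delta^{-1/2}$. $\square$

To find a common zero, we use the dual description of the defect. Call a compact set $S\subset\mathcal P_L$ *$\varepsilon$-invariant* if each $p\in S$ has a *successor*, meaning a random pair $(K,p')\in\mathbb Z\times S$ with finitely many values such that
$$\|Gp-\mathbb E[z^Kp']\|_1\le\varepsilon. \tag{12}$$
Such a set has defect at most $\varepsilon/|S|$. Conversely, suppose that $P=-P$, that $|P|=1$, and that the defect of $P$ is below $\varepsilon$. By the Hahn–Banach theorem, the $\ell_1$-distance from $Gp$ to the convex hull of the shifts of $P$ is
$$\sup_{\|d\|_\infty\le1}\big((Gpd)(0)-\|d\|_P\big)<\varepsilon .$$
Thus $P$ is $\varepsilon$-invariant.

**Lemma 8.** *Let $0<\xi\le1$ and $M=\lceil(3/\xi)^{L+1}\rceil$, and let $S$ be $\xi$-invariant with $|S|\le1$. Let $S_0\subseteq\dots\subseteq S_M\subseteq S$ be nonempty and compact. Suppose that for $i<M$, each $p\in S_i$ has a successor with $\mathbb P(p'\notin S_{i+1})\le\xi$. Then some $S_i$ is $4\xi$-invariant.*

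*Proof.* By comparing volumes, the unit ball of $\mathcal P_L$ contains at most $M$ points at mutual distances greater than $\xi$. Hence, for some $i<M$, every point of $S_{i+1}$ is within $\xi$ of $S_i$. For $p\in S_i$, replace $p'$ by a nearest point of $S_i$. This adds at most $\xi+2\xi$ to the error in (12). $\square$

*Proof of Theorem 2.* We show that there is a constant $X_0$ such that, for $L\ge1$,
$$X\ge\max(X_0,L^2),\quad\delta_{L-1}\ge\frac1X\qquad\Longrightarrow\qquad\delta_L\ge\varepsilon:=\frac1{\exp\exp\exp\exp X}. \tag{13}$$
Choose $L_0$ with $\operatorname{tow}(L_0)\ge\max(X_0,1/\delta_0)$. Induction then gives $\delta_L\ge1/\operatorname{tow}(4L+L_0)$, and Lemma 6 proves the theorem.

To prove (13), set
$$\xi=X^{-10},\qquad\mu=\exp(-e^{X/2}),\qquad\alpha=\exp(-\mu^{-3}).$$
All estimates below hold for large $X_0$, uniformly in $L\le\sqrt X$. Suppose that $\delta_L<\varepsilon$. Take $P=-P$ with $|P|=1$ and defect below $\varepsilon$, so that $P$ is $\varepsilon$-invariant.

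*Step 1: positivity at $z=1$.* Since $CLX^{-2}<1/X$, no set satisfies the hypotheses of Lemma 7 with $\delta=X^{-4}$. In particular, $b=\max_{p\in P}p(1)>X^{-4}$. Evaluating (12) at $z=1$ gives
$$\mathbb E[b-p'(1)]\le b-p(1)+\varepsilon .$$
By Markov's inequality, Lemma 8 applies, with $\alpha$ in place of $\xi$, to the sets $\{p\in P:b-p(1)\le\varepsilon(2/\alpha)^i\}$. For the indices in that lemma, $(2/\alpha)^i\le\exp\exp(\mu^{-4})$, so every threshold is below $b/2$. We obtain a $4\alpha$-invariant set $S\subseteq P$ on which $p(1)\ge X^{-5}$. From now on, successors are taken in $S$, with error $4\alpha$.

Every nonempty compact $S'\subseteq S$ has $|S'|\ge X^{-5}$, and $4\xi X^5\le X^{-4}$. To contradict Lemma 7, it therefore suffices to find
$$\text{a }4\xi\text{-invariant }S'\subseteq S\text{ and }\lambda\in J\cup\{z_0\}\text{ with }|p(\lambda)|\le\xi\text{ on }S'. \tag{14}$$

*Step 2: the size of the shift.* Write $\langle f,v\rangle=\sum_kf_kv_k$. Let $T_0=X^{17}$ and $v_k=\min(|k|,T_0)$. For $p\in S$,
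$$\langle z^Kp',v\rangle\ge X^{-5}v_K-L,\qquad\langle Gp,v\rangle\le CL .$$
By (12), $X^{-5}T_0\,\mathbb P(|K|\ge T_0)\le CL+4\alpha T_0\le X$. Thus
$$\mathbb P(|K|\ge T_0)\le\xi/2. \tag{15}$$

*Step 3: a positive test sequence.* Moving from $1$ towards $r_0$, let $r$ be the first point where $\min_{p\in S}p(r)=\mu$. If there is no such point, let $r=r_0$. In both cases, $p(s)\ge\mu$ for all $p\in S$ and all $s$ between $1$ and $r$.

Let $T=\lceil\mu^{-2}\rceil$. Set $s_k=r$ for $|k|\le T$ and $s_k=1$ for $|k|\ge2T$, and interpolate linearly in between. Define $u$ by $u_0=1$ and $u_{k+1}=s_ku_k$ for $k\in\mathbb Z$. Then $u_k=r^k$ for $|k|\le T$, and $\|u\|_\infty\le C^T$. For $0\le j\le L$, we have $|u_{k+j}/u_k-s_k^j|\le C^L/T\le\mu/2$. Therefore
$$\langle z^kp,u\rangle\ge\tfrac12\mu u_k>0,\qquad p\in S,\ k\in\mathbb Z. \tag{16}$$
For $k\ge0$, both $u_k$ and $r^k$ are at most $\max(1,r_0)^k$, and $\max(1,r_0)<R$. Cauchy's estimate on a slightly larger circle gives, for $n\ge1$,
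$$\sum_{k\ge0}\big|[z^k](G^np)\big|\,|u_k-r^k|\le C^{n+L}e^{-cT}. \tag{17}$$

*Step 4: the case $\min_{p\in S}p(r)=\mu$.* By (12) and (17), each $p\in S$ satisfies
$$\mathbb E\langle z^Kp',u\rangle\le|G(r)|\,p(r)+C^{1+L}e^{-cT}+4\alpha C^T\le Cp(r).$$
The quantity under the expectation is positive by (16). When $|K|<T_0$, it equals $r^Kp'(r)\ge C^{-T_0}p'(r)$. Let $\Lambda=\exp(X^{18})$. Markov's inequality and (15) give
$$\mathbb P\big(p'(r)>\Lambda p(r)\big)\le\xi .$$
Lemma 8 thus applies to the nonempty sets $S_i=\{p\in S:p(r)\le\mu\Lambda^i\}$. Here $M\log\Lambda\le X^{40L}\le\exp(40\sqrt X\log X)$, so $\mu\Lambda^M\le\xi$. We obtain (14) with $\lambda=r$.

*Step 5: the remaining case.* Now $r=r_0$. Write $z_0=r_0e^{i\omega}$ and $\tilde u_k=e^{i\omega k}u_k$. By (16),
$$|\langle z^kp,\tilde u\rangle|\le C^Lu_k\le\mu^{-2}\langle z^kp,u\rangle,\qquad p\in S,\ k\in\mathbb Z .$$
Let $n=\lceil1/\mu\rceil$. Iterating (12) shows that $G^np$ is within $\alpha C^n$ of a convex combination of shifts of members of $S$. Pair this combination with $\tilde u$ and with $u$, and use (17) for both. This gives
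$$|G(z_0)|^n|p(z_0)|\le\mu^{-2}|G(r_0)|^np(r_0)+\mu^{-2}C^{n+L}\big(e^{-cT}+\alpha C^T\big).$$
Divide by $|G(z_0)|^n$. By (11), the first term is then at most $\mu^{-2}C^Le^{-c/\mu}$. The second is at most $e^{-c/\mu^2}$, after decreasing $c$. Hence $|p(z_0)|\le\xi$ on $S$, which is (14) with $S'=S$ and $\lambda=z_0$. $\blacksquare$

**Corollary 1.** *Let $G$ be a strictly string stable component satisfying (10), and let $\gamma>\gamma_*$. There is a constant $C=C(G,\gamma)$ such that, for all $N$,*
$$\tfrac14\log^*N-C\le L(N,\gamma)\le2\log^*N+C .$$
*In particular, no single contract of finite depth gives modular proofs of a common bound for all $N$.*

*Proof.* The upper bound is Theorem 1. Theorem 2 gives $N\le2\log\gamma\cdot\operatorname{tow}(4L+L_0)$, which implies the lower bound and the last claim. $\square$

### 3.3 Verifying with a Single Contract

We now show that (10) is close to necessary for unbounded depth. We use the following theorem of De Angelis (2003), as stated in Bergweiler and Eremenko (2015, Theorem A). *If the first two and the last two coefficients of a real polynomial $f$ are positive, and $|f(z)|<f(|z|)$ for all $z\notin[0,\infty)$, then some power of $f$ has only positive coefficients.*

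**Theorem 3.** *Let $G=z^\ell f$ be a rational component with $f(0)>0$ and $f'(0)>0$. Suppose that $R<\infty$, that the point $R$ is the only pole of modulus $R$, and that*
$$|G(z)|<G(|z|)\qquad\text{whenever }|z|<R,\ z\notin[0,R). \tag{18}$$
*Then $G$ is strictly string stable. For every $\gamma>\gamma_*$, one linear contract, repeated $N$ times, is a modular proof of the bound $\gamma$ for every $N$.*

*Proof.* We check that the Taylor polynomial $f^{[T]}$ of degree $T$ satisfies De Angelis's conditions for large $T$. By (18), $f>0$ on $(0,R)$. Partial fractions then give $j_0$ such that $f_kR^k$ is bounded below by a positive constant for $k\ge j_0$. Only the inequality $|f^{[T]}(z)|<f^{[T]}(|z|)$ remains. Write $z=re^{i\omega}$ with $e^{i\omega}\ne1$.

*Large $r$.* For $\varphi\in\mathbb R$, let $y_j=|e^{ij\omega}-e^{i\varphi}|^2$. Then
$$f^{[T]}(r)-\operatorname{Re}\big(e^{-i\varphi}f^{[T]}(z)\big)=\tfrac12\sum_{j\le T}f_jr^jy_j. \tag{19}$$
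There is $A>0$ such that $\sum_{j<j_0}|f_j|r^j\le Af_kr^k$ for all $r\ge R$ and $k\ge j_0$. Fix an integer $n>20A$, and let $I=\{j_0,\dots,2j_0+2n\}$. By continuity, there is $r_1\in(1,R)$ such that the same inequality holds with $2A$ for all $r\ge r_1$ and $k\in I$.

Since $|e^{ij\omega}-e^{ik\omega}|=|e^{ik\omega}-e^{i(2k-j)\omega}|$, the triangle inequality gives $y_j\le5(y_k+y_{2k-j})$. Summing over $j_0\le k<j_0+n$ yields $ny_j\le10\sum_{k\in I}y_k$ for $j<j_0$. The last sum is positive, because two consecutive $y_k$ cannot both vanish. The terms of (19) with index in $I$ therefore outweigh those with index below $j_0$. So (19) is positive for all $\varphi$, all $r\ge r_1$ and all $T\ge\max I$.

*Small $r$.* Let $\psi(t)=\log f(e^t)$. We recall why (18) forces $\psi''>0$. The function $\psi$ is not affine. Let $bw^m$ be the first nonzero term of order $m\ge2$ in its Taylor series at a real point. By (18), $b(\cos^m\varphi-\cos m\varphi)\ge0$ for all $\varphi$. For $m\ge3$, the factor in parentheses has opposite signs at $\pi/m$ and $2\pi/m$. Hence $m=2$ and $b>0$.

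Now consider
$$\frac{f(r)^2-|f(re^{i\omega})|^2}{r(1-\cos\omega)}=\sum_{j\ne k}f_jf_kr^{j+k-1}\,\frac{1-\cos(j-k)\omega}{1-\cos\omega}.$$
The series converges uniformly for $0\le r\le r_1$ and defines a continuous function. It equals $2f_0f_1$ at $r=0$, and $2f(r)^2\psi''(\log r)/r$ at $\omega=0$. With (18), it is positive on the whole compact set. Taking $r=1$ gives (1). The corresponding function for $f^{[T]}$ is positive for large $T$, as is $f^{[T]}(r)$. This proves the required inequality for $r\le r_1$.

Let $a=f^{[T]}(1)>0$ and $F=z^\ell f^{[T]}/a$. By Lemma 1, we may take $T$ so large that $\sup_i\|F^i\|_1\le\gamma$. By De Angelis's theorem, some $F^m$ has nonnegative coefficients, so $\|F^m\|_1=1$. For $P=\{1,F,\dots,F^{m-1}\}$, it follows that $\|Fd\|_P\le\|d\|_P$. The series $G-aF$ has nonnegative coefficients with sum $1-a$, so also $\|Gd\|_P\le\|d\|_P$. Taking every $\mathcal D_n$ equal to $\{d\in\mathcal S:\|d\|_P\le\gamma\}$ satisfies (2). $\blacksquare$

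**Remark 3.** Suppose that a rational component $G=z^\ell f$, with $f(0)\ne0$ and $R<\infty$, does not satisfy (10). Then $|G(z)|\le G(|z|)$ throughout the disc. This forces $f(0)>0$, $f'(0)\ge0$ and a pole at $R$. For such components, Theorems 2 and 3 leave only three borderline cases unclassified: equality somewhere in (18), $f'(0)=0$, and further poles of modulus $R$.

## 4. Platoon Example

We extend the two-vehicle setting of Sharf et al. (2020) to a platoon. Let $p_n$ and $v_n$ be the deviations of the position and velocity of vehicle $n$ from steady motion. With time step $t_s=0.1$ s and headway $h=2$ s, let
$$p_n(k+1)=p_n(k)+t_sv_n(k),\qquad v_n(k+1)=v_n(k)+t_sa_n(k),$$
$$a_n=k_p(p_{n-1}-p_n-hv_n)+k_v(v_{n-1}-v_n).$$
The platoon starts in steady motion, and the leader satisfies $|v_0|\le1$. The specification is $|v_n|\le\gamma$ for every vehicle. With $s=(z^{-1}-1)/t_s$, the map from $v_{n-1}$ to $v_n$ is
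$$G=\frac{k_vs+k_p}{s^2+(k_v+hk_p)s+k_p}.$$

The controller of Sharf et al. (2020) corresponds to $k_p=5$ and $k_v=0.5$, which gives $G=z/(20-19z)$. Its impulse response is nonnegative. By Example 1, a contract of depth zero verifies platoons of every length.

Now take the lower gains $k_p=0.5$ and $k_v=0.2$. The modes are $0.94\pm0.1\sqrt{0.14}\,i$, with squared modulus $0.885$. On the unit circle we have $\operatorname{Re}s=-t_s|s|^2/2$, and direct expansion gives
$$|s^2+1.2s+0.5|^2-|0.2s+0.5|^2=0.35|s|^2+0.885|s|^4 .$$
Thus (1) holds, and the velocity deviations are bounded independently of the number of vehicles. The modes are not real, so (10) holds by Remark 2. By Corollary 1, a modular proof of any bound $\gamma>\gamma_*$ for $N$ vehicles needs depth of order $\log^*N$, and linear contracts attain this order.

## 5. Conclusions and Future Research

For cascades of identical, strictly string stable, scalar linear components started at rest, linear contracts prove every peak bound above the worst case over all lengths, with depth $O(\log^*N)$. When $|G(z)|>G(|z|)$ somewhere in the disc of convergence, this order is optimal among all modular proofs in the sense of Definition 3. Under the hypotheses of Theorem 3, one contract is enough.

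These results concern depth. We have not optimized the additive constants or bounded the number of inequalities, and the factor in front of $\log^*N$ is only known to lie between $1/4$ and $2$. Other open questions concern the borderline cases of Remark 3, components with vector inputs and outputs, and assumptions that involve hidden variables.
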